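# Learning of Arbitrary Classes of Gaussian and Ising Models on Distributed Data: Bits Are Equivalent to Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies learning when each of $d$ machines observes one coordinate of a sequence of i.i.d. vectors. We consider an arbitrary class of well-conditioned Gaussian models with unit variances, or an arbitrary class of sparse zero-field Ising models at high temperature. Three quantities are shown to agree, up to constant factors in resources and accuracy. The first is the number of bits each machine must send when samples and interaction are unlimited. The second is the number of samples needed by a centralized learner. The third is the number of samples needed when the machines send only signs. The result holds for exact identification and for learning in Kullback–Leibler divergence, with constants that depend on neither the dimension nor the class. The converse rests on a new multi-party inequality: a transcript with $k$ bits per machine separates two models no better than $O(k)$ complete samples do.

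**Index Terms.** Distributed learning, communication complexity, Gaussian graphical model, Ising model, sign method.

## 1 Introduction

In many systems, different attributes of the same record are collected at different sites. This is the *vertical* model of distributed data. Each machine can learn its own marginal distribution, but anything about the dependence between attributes has to be paid for in communication.

Tavassolipour, Motahari and Manzuri Shalmani [1] studied this model for tree-structured Gaussian graphical models (GGMs). They showed that the Chow–Liu algorithm [2] still recovers the tree when every machine sends only the signs of its samples. They left open what happens for graphs other than trees, for discrete Markov random fields, and when the machines communicate with each other. Behind these questions is a more basic one: given a class of models, how many bits are needed to learn it?

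The answer could have been far smaller than the sample complexity. A machine may inspect exponentially many samples and point to the most informative one [3]. The machines may also interact, and they may tailor their messages to the class.

We show that, for weakly dependent data, all of this gains at most a constant factor, *whatever the class is*. Let $P_\theta$ be the law of one sample. Let $\Pi_\theta$ be the law of the transcript of an interactive protocol in which each machine sends at most $k$ bits. Theorem 1 gives
$$
\mathrm{KL}(\Pi_\theta\|\Pi_{\theta'})\le Ck\,\mathrm{KL}(P_\theta\|P_{\theta'}), \tag{1}
$$
for any number of machines, samples and rounds. Although the transcript contains $dk$ bits, only $k$ appears in (1).

Theorem 2 turns (1) into an equivalence. If any such protocol learns a class, then the signs of $O(k)$ samples learn it too, with the same confidence and comparable accuracy. The theorem also gives a formula for the optimal number of bits in terms of packings of the class.

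Section 2 reviews earlier work, and Section 3 defines the problem and the method. Section 4 proves (1). Section 5 analyzes learning from signs and proves the equivalence. Section 6 evaluates the formula for three classes, and Section 7 concludes.

## 2 Related Work

### 2.1 Structure Learning

The Chow–Liu algorithm finds the tree model closest to the data in Kullback–Leibler (KL) divergence. Its sample complexity under this loss is studied in [4], [5]. Learning from signs is analyzed for trees in [1], for sparse GGMs in [6], and for covariance matrices in [7]. These works bound the error of particular estimators on particular classes.

The description of sample complexity by local packings is due to Le Cam [8] and Birgé [9], and our packing argument is theirs. The comparison of mutual information with pairwise divergences is due to Haussler and Opper [10]. What is new here is that the same packing quantity governs interactive communication.

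### 2.2 Distributed Statistical Inference

Estimation from separately compressed sources goes back to Zhang and Berger [11]; see the survey [12]. Hadar and Shayevitz [3] conjectured that, for Gaussian correlations held by two parties, a bit is worth at most a constant number of samples.

The closest result to ours is that of Hadar, Liu, Polyanskiy and Shayevitz [13]. They proved this conjecture for two interacting parties and a scalar correlation, with the sharp constant at independence. We borrow their idea of using shared noise to move the base point to independence. Sahasranand and Tyagi [14] treat a vector at one party and a scalar at the other. Rahmani et al. [15] give minimax bounds for covariance estimation from vertically split data. None of these results applies to an arbitrary class. Section 6 shows that merging machines into two parties can lose a factor of $d$.

General tools exist for the horizontal model, where the inputs of the machines are independent given the parameter. Examples are the distributed data processing inequality [16] and bounds based on the tails of the score [17]. In our problem the parameter describes precisely the dependence between the inputs.

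Our Lemma 2 bounds from below the measure of a rectangle under a correlated Gaussian law. Chakrabarti and Regev [18] used a two-party inequality of this kind for the Gap-Hamming problem. We prove a $d$-party inequality by a coupling based on Talagrand's transportation inequality [19].

## 3 Problem Statement and Proposed Method

For a matrix $A$, let $\|A\|$ be its Frobenius norm, $\|A\|_{\rm op}$ its operator norm, and $A_i$ its $i$-th row. The parameter space $\Theta$ is one of the following.

- **Gaussian models.** $\mathcal G_\kappa$ consists of the $d\times d$ correlation matrices $\theta$ with all eigenvalues in $[1/\kappa,\kappa]$. Here $P_\theta=\mathcal N(0,\theta)$.
- **Ising models.** $\mathcal I_D$ consists of the symmetric zero-diagonal matrices $\theta$ with at most $D$ nonzero entries per row and $|\theta_{ij}|\le 1/(1000D)$. Here $P_\theta(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j)$ on $\{-1,1\}^d$.

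Unless stated otherwise, the positive constants $c,C,c_2,C_1,\dots$ depend only on $\kappa$ or $D$. In both spaces,
$$
c\|\theta-\theta'\|^2\le \mathrm{KL}(P_\theta\|P_{\theta'})\le C\|\theta-\theta'\|^2. \tag{2}
$$
For Gaussian models this follows from the usual eigenvalue formula. For Ising models it follows from (9) below. Thus estimating $\theta$ in Frobenius norm is the same as learning $P_\theta$ in KL divergence.

The samples $x^{(1)},\dots,x^{(n)}$ are drawn independently from $P_\theta$. Machine $\mathcal M_i$ holds $x_i=(x_i^{(1)},\dots,x_i^{(n)})$.

**Definition 1 (Protocol).** The machines write bits on a board that all of them read. The board and the public randomness determine who writes next and when the protocol stops. Each bit depends on the board, the writer's data, and public or private randomness. Machine $\mathcal M_i$ writes at most $k_i$ bits in every execution. A *$k$-bit protocol* has $k_i\le k$ for all $i$ and may use any finite $n$. The transcript $\Pi$ is the final board together with all random seeds. The central machine computes its estimate from $\Pi$.

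This definition includes feedback and direct messages between machines.

Let $\mathcal F\subseteq\Theta$ be any nonempty class, and let $\varepsilon\ge0$ and $0<\delta\le1/3$. A procedure *$(\varepsilon,\delta)$-learns* $\mathcal F$ if $\Pr_\theta(\|\hat\theta-\theta\|>\varepsilon)\le\delta$ for all $\theta\in\mathcal F$. The case $\varepsilon=0$ is exact identification, for which we take $\mathcal F$ finite. We compare three quantities:

- $k^*(\varepsilon,\delta)$, the least $k$ for which a $k$-bit protocol learns $\mathcal F$;
- $n^*(\varepsilon,\delta)$, the least sample size of a centralized learner;
- $n_{\rm sgn}(\varepsilon,\delta)$, the least sample size of a learner that sees only signs.

Sending signs uses one bit per sample, so $\max\{k^*,n^*\}\le n_{\rm sgn}$.

### 3.1 Proposed Method

The encoder is that of [1]: each machine sends $u_i^{(t)}=\operatorname{sign}(x_i^{(t)})$. It does not depend on $\mathcal F$. For Ising models it sends the data unchanged.

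For Gaussian models, $\mathbb E_\theta[uu^T]=\Gamma(\theta)$, where $\Gamma(\theta)_{ij}=\frac2\pi\arcsin\theta_{ij}$. Define
$$
\ell(\theta;u)=\begin{cases}-\frac{\eta}{2}\|uu^T-\Gamma(\theta)\|^2,&\Theta=\mathcal G_\kappa,\\[2pt] \frac12\ln P_\theta(u),&\Theta=\mathcal I_D.\end{cases}
$$
The constant $\eta>0$ is used only in the analysis. The central machine fixes a maximal set $\mathcal F_\varepsilon\subseteq\mathcal F$ whose pairwise distances exceed $2\varepsilon$. This set is finite. The estimate is
$$
\hat\theta=\arg\max_{\theta\in\mathcal F_\varepsilon}\sum_{t=1}^n\ell(\theta;u^{(t)}). \tag{3}
$$

## 4 Information in a Transcript

We first study protocols whose inputs are independent standard Gaussians, and then pass to general models. Let $\gamma$ denote standard Gaussian measure in any dimension. We use three known facts.

1. **Variational inequality.** $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f$.
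2. **Talagrand's inequality [19].** There is a coupling of $G\sim\gamma$ and $Y\sim\mu$ with $\mathbb E\|Y-G\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.
3. **Maximal correlation [20].** Suppose $G,G'\in\mathbb R^n$ consist of independent standard bivariate normal pairs whose correlations are at most $\rho$ in absolute value. Then $|\operatorname{Cov}(f(G),g(G'))|\le\rho\sqrt{\operatorname{Var}f(G)\operatorname{Var}g(G')}$.

### 4.1 Probability of a Rectangle

**Definition 2 (Envelope).** Let $B^{(1)},\dots,B^{(n)}$ be symmetric zero-diagonal matrices. A symmetric matrix $b$ is an *envelope* for them if either $B^{(t)}=b$ for all $t$, or $|B^{(t)}_{ij}|\le b_{ij}$ for all $t,i,j$.

The first alternative is used for Gaussian models and the second for Ising models.

**Lemma 1.** Suppose $B^{(1)},\dots,B^{(n)}$ have an envelope $b$ with $\|b\|_{\rm op}\le1/2$. Then there are correlation matrices $R^{(t)}$ and diagonal matrices $H^{(t)}$ such that
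$$
(R^{(t)})^{-1}=I+H^{(t)}-B^{(t)}.
$$
Put $\beta_{ij}=\max_t|B^{(t)}_{ij}|$, $\rho_{ij}=\max_t|R^{(t)}_{ij}|$ and $\alpha_i=\sum_{j\ne i}\beta_{ij}\rho_{ij}$. Then
$$
0\le H^{(t)}_{ii}\le\alpha_i\le2\|b_i\|^2.
$$

*Proof.* Fix $t$ and omit it. Minimize $\operatorname{tr}K-\ln\det K$ over the positive definite matrices whose off-diagonal part is $-B$. The matrix $I-B$ is feasible and the sublevel sets are compact, so a minimizer $K=I+H-B$ exists. Differentiating in the diagonal entries shows that $R=K^{-1}$ has unit diagonal.

Since $K_{ii}\ge1/R_{ii}$, we have $H_{ii}\ge0$. The identity $(KR)_{ii}=1$ gives $H_{ii}=\sum_jB_{ij}R_{ij}\le\alpha_i$.

Suppose first that $B=b$. Since $K\succeq I/2$, we have $\|R\|_{\rm op}\le2$. For $j\ne i$, the identity $(KR)_{ij}=0$ gives $|R_{ij}|\le|(BR)_{ij}|$. By Cauchy–Schwarz, $\alpha_i\le\|B_i\|\,\|(BR)_i\|\le2\|b_i\|^2$.

Under the second alternative, expand $R=\sum_{m\ge0}((I+H)^{-1}B)^m(I+H)^{-1}$. This gives $\rho_{ij}\le\sum_{m\ge1}(b^m)_{ij}$ for $j\ne i$. Hence $\alpha_i\le\sum_{m\ge2}(b^m)_{ii}\le2\|b_i\|^2$. ∎

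Let $Q$ be the law of a $d\times n$ matrix whose columns are independent, with laws $\mathcal N(0,R^{(t)})$. Each row is standard Gaussian under $Q$.

**Lemma 2.** In the setting of Lemma 1, let $E=E_1\times\dots\times E_d$, where $E_i\subseteq\mathbb R^n$ and $\gamma(E_i)=e^{-h_i}>0$. Let $m_i$ be the mean of $\mu_i=\gamma(\cdot\mid E_i)$. Then
$$
\ln\frac{Q(E)}{\gamma(E)}\ge\frac12\sum_{t,i,j}B^{(t)}_{ij}m_i^{(t)}m_j^{(t)}-4\sum_i\|b_i\|^2h_i. \tag{4}
$$

*Proof.* Write $L=dQ/d\gamma$, $\mu=\bigotimes_i\mu_i$ and $M^{(t)}=B^{(t)}-H^{(t)}$. The left side of (4) is $\ln\mathbb E_\mu L$, and
$$
\ln L(x)=\tfrac12\sum_t x^{(t)T}M^{(t)}x^{(t)}+\text{const}.
$$

Since $\mathrm{KL}(\mu_i\|\gamma)=h_i$, Talagrand's inequality gives a Markov kernel that maps $\gamma$ to $\mu_i$ with mean squared displacement at most $2h_i$. Draw $G\sim Q$ and apply these kernels independently to its rows. Call the result $Y=G+V$. Then
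$$
\mathbb EV_i=m_i,\qquad\mathbb E\|V_i\|^2\le2h_i.
$$

The same kernels map $\gamma$ to $\mu$. By data processing,
$$
\mathrm{KL}(\mathrm{Law}(Y)\|\mu)\le\mathrm{KL}(Q\|\gamma)=\mathbb E\ln L(G).
$$
The variational inequality now gives
$$
\ln\mathbb E_\mu L\ge\mathbb E\ln L(Y)-\mathbb E\ln L(G)
=\sum_t\mathbb E[V^{(t)T}M^{(t)}G^{(t)}]+\frac12\sum_t\mathbb E[V^{(t)T}M^{(t)}V^{(t)}]. \tag{5}
$$

The first sum on the right vanishes. Indeed, $M^{(t)}R^{(t)}=R^{(t)}-I$ has zero diagonal. The centered Gaussian variable $(M^{(t)}G^{(t)})_i$ is therefore uncorrelated with every entry of the row $G_i$. It is thus independent of $G_i$, and also of $V_i$.

In the second sum, the diagonal terms contribute at least $-\sum_i\alpha_ih_i$. For $i\ne j$, we have
$$
\mathbb E[V_i^{(t)}V_j^{(t)}]=m_i^{(t)}m_j^{(t)}+\operatorname{Cov}\big(\mathbb E[V_i^{(t)}\mid G_i],\,\mathbb E[V_j^{(t)}\mid G_j]\big).
$$
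By the maximal correlation bound, the absolute values of these covariances sum over $t$ to at most
$$
\tfrac12\rho_{ij}\big(\mathbb E\|V_i\|^2+\mathbb E\|V_j\|^2\big)\le\rho_{ij}(h_i+h_j).
$$
Their contribution to (5) is at least $-\frac12\sum_{i\ne j}\beta_{ij}\rho_{ij}(h_i+h_j)=-\sum_i\alpha_ih_i$. Using $\alpha_i\le2\|b_i\|^2$ gives (4). ∎

### 4.2 Quadratic Forms Given the Transcript

The next lemma has the form of the Hanson–Wright inequality, with the number of bits in place of the number of samples.

**Lemma 3.** Run a deterministic protocol on independent standard Gaussian inputs $z_i\in\mathbb R^n$. Let $A^{(1)},\dots,A^{(n)}$ have envelope $a$, and put
$$
W=\mathbb E\Big[\sum_tz^{(t)T}A^{(t)}z^{(t)}\,\Big|\,\Pi\Big].
$$
If $|\lambda|\,\|a\|_{\rm op}\le1/8$, then
$$
\ln\mathbb Ee^{\lambda W}\le32\lambda^2\sum_ik_i\|a_i\|^2.
$$

*Proof.* The inputs that produce a given transcript form a rectangle $E_1\times\dots\times E_d$. We may therefore regard $h_i$ and $m_i$ from Lemma 2 as functions of $\Pi$. The rows are independent given $\Pi$, so
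$$
W=\sum_{t,i,j}A^{(t)}_{ij}m_i^{(t)}m_j^{(t)}.
$$

Apply Lemma 2 with $B^{(t)}=4\lambda A^{(t)}$, and put $r_i=64\lambda^2\|a_i\|^2\le1$. The rectangles are disjoint, so their $Q$-probabilities sum to at most one. Hence
$$
\mathbb E\exp\Big(2\lambda W-\sum_ir_ih_i\Big)\le1. \tag{6}
$$

The quantity $h_i$ is the sum of $\ln(1/p)$ over the bits written by $\mathcal M_i$, where $p$ is the conditional probability of the written bit given the earlier board. For $r\in[0,1]$, concavity gives $p^{1-r}+(1-p)^{1-r}\le2^r$. Thus the running product of the factors $(2p)^{-r_i}$, with $i$ the current writer, is a supermartingale. It follows that
$$
\mathbb E\exp\Big(\sum_ir_ih_i\Big)\le2^{\sum_ir_ik_i}. \tag{7}
$$
Cauchy–Schwarz, (6) and (7) give $\mathbb Ee^{\lambda W}\le2^{\sum_ir_ik_i/2}$. ∎

### 4.3 Divergence between Transcripts

**Theorem 1.** For every $k$-bit protocol and all $\theta,\theta'\in\Theta$,
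$$
\mathrm{KL}(\Pi_\theta\|\Pi_{\theta'})\le C_1k\,\|\theta-\theta'\|^2.
$$
For $\Theta=\mathcal G_\kappa$ and individual budgets $k_i$, more precisely,
$$
\mathrm{KL}(\Pi_\theta\|\Pi_{\theta'})\le e^{4\kappa^2}\sum_ik_i\|\theta_i-\theta'_i\|^2.
$$

The proof needs two more lemmas. The first integrates a bound on the score along a path.

**Lemma 4.** Let $(q_s)_{0\le s\le1}$ be a continuously differentiable path of distributions with a common finite support, and let $S_s=\partial_s\ln q_s$. Suppose that $\lambda>0$ and $\ln\mathbb E_{q_s}e^{-\lambda S_s}\le v$ for all $s$. Then $\mathrm{KL}(q_0\|q_1)\le v(e^{1/\lambda}-1)$.

*Proof.* Put $f(s)=\mathrm{KL}(q_0\|q_s)$. The variational inequality gives $\lambda f'(s)=\mathbb E_{q_0}[-\lambda S_s]\le f(s)+v$. Integrate from $f(0)=0$. ∎

The second writes a perturbation of an Ising model as a mixture of perturbations of independent spins. It is stated for a range slightly larger than $\mathcal I_D$ and is proved in Appendix A.

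**Lemma 5.** There is $\Lambda=\Lambda(D)$ with the following property. Let $\theta$ and $\Delta$ be symmetric matrices supported on the edges of a graph of maximum degree at most $3D$, with $|\theta_{ij}|\le1/(500D)$. Then $x\sim P_\theta$ can be coupled with a random variable $w$ such that:

1. The variable $w$ determines a set $F$ and all spins outside $F$. Given $w$, the spins in $F$ are independent and uniform.
2. There is a symmetric zero-diagonal matrix $A(w)$, supported on $F\times F$, such that for every $y$,
$$
\partial_hP_{\theta+h\Delta}(y)\big|_{h=0}=\mathbb E\big[\mathbf 1\{x=y\}\,x^TA(w)x\big].
$$
3. There is a deterministic symmetric matrix $a$ with $|A_{ij}(w)|\le a_{ij}$, $\|a\|\le\Lambda\|\Delta\|$ and $\|a\|_{\rm op}\le\Lambda\max_{ij}|\Delta_{ij}|$.

*Proof of Theorem 1.* The law of the random seeds does not depend on the parameter. By the chain rule, it suffices to treat deterministic protocols. Put $\Delta=\theta'-\theta$ and $q_s=\Pi_{\theta+s\Delta}$. These laws are smooth in $s$ and have a common finite support. Fix $s$.

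*Gaussian models.* Write $x^{(t)}=w^{(t)}+\kappa^{-1/2}z^{(t)}$, where $w^{(t)}\sim\mathcal N(0,\theta+s\Delta-I/\kappa)$ and $z^{(t)}\sim\mathcal N(0,I)$ are independent. For small $h$, replacing $s$ by $s+h$ amounts to changing the covariance of $z^{(t)}$ to $I+h\kappa\Delta$. Since $\Delta$ has zero diagonal, differentiation of the density gives
$$
S_s=\mathbb E\Big[\frac\kappa2\sum_tz^{(t)T}\Delta z^{(t)}\,\Big|\,\Pi\Big].
$$

For each fixed $w=(w^{(t)})_t$, we have a deterministic protocol on $z$ with the same budgets. Take $a=\kappa\Delta/2$ and $\lambda=1/(4\kappa^2)$. Since $\|\Delta\|_{\rm op}\le\kappa$, Lemma 3 applies conditionally on $w$. Jensen's inequality removes this conditioning and gives
$$
\ln\mathbb Ee^{-\lambda S_s}\le\frac1{2\kappa^2}\sum_ik_i\|\Delta_i\|^2.
$$
Lemma 4 completes this case.

*Ising models.* Apply Lemma 5 at $\theta+s\Delta$, independently to each sample. By the product rule,
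$$
S_s=\mathbb E\Big[\sum_tx^{(t)T}A(w^{(t)})x^{(t)}\,\Big|\,\Pi\Big].
$$
Given $w$, generate the uniform spins as the signs of independent standard Gaussians $z_i^{(t)}$. For two distinct uniform spins,
$$
\mathbb E[z_i^{(t)}z_j^{(t)}\mid x,w]=\tfrac2\pi x_i^{(t)}x_j^{(t)}.
$$
We may therefore replace each quadratic form in $S_s$ by $\frac\pi2z^{(t)T}A(w^{(t)})z^{(t)}$. These matrices have envelope $2a$, and $\|2a\|_{\rm op}\le2\Lambda$. Take $\lambda=1/(16\Lambda)$. Lemma 3, applied conditionally on $w$, and Jensen's inequality give
$$
\ln\mathbb Ee^{-\lambda S_s}\le\tfrac12k\|\Delta\|^2.
$$
Lemma 4 completes the proof. ∎

**Remark 1.** Consider any centralized lower bound whose hard instances lie in $\Theta$ and whose proof uses only pairwise KL divergences. By Theorem 1 and (2), it holds for $k$-bit protocols with $n$ replaced by $Ck$. This covers the usual two-point, Fano and Assouad arguments for any loss, including graph recovery.

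## 5 Learning with Signs

### 5.1 Probability of Incorrect Ordering

The estimator (3) errs when a distant model scores at least as well as a nearby one. To bound this probability we use the following concentration inequality, proved in Appendix B.

**Lemma 6.** Let $u$ be the sign vector of $x\sim\mathcal N(0,\theta)$, where $\theta\in\mathcal G_\kappa$. If $A$ is symmetric with zero diagonal and $\|A\|_{\rm op}\le c$, then
$$
\ln\mathbb E\exp\big(u^TAu-\mathbb E[u^TAu]\big)\le C\|A\|^2.
$$

**Lemma 7.** For a suitable $\eta$ and all $\theta,\theta',\theta''\in\Theta$,
$$
\ln\mathbb E_\theta\,e^{\ell(\theta'';u)-\ell(\theta';u)}\le-c_2\|\theta''-\theta'\|^2+C_2\|\theta-\theta'\|^2. \tag{8}
$$

*Proof. Gaussian models.* Off-diagonal entries of matrices in $\mathcal G_\kappa$ are at most $1-1/\kappa$ in absolute value. Bounding the derivative of the arcsine gives
$$
\tfrac2\pi\|\theta-\theta'\|\le\|\Gamma(\theta)-\Gamma(\theta')\|\le\sqrt\kappa\,\|\theta-\theta'\|.
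$$
By the power series of the arcsine, $\Gamma(\theta)$ is a convex combination of entrywise powers of $\theta$. The Schur product theorem then gives $0\preceq\Gamma(\theta)\preceq\kappa I$.

Consequently, $A=\Gamma(\theta'')-\Gamma(\theta')$ has zero diagonal and $\|A\|_{\rm op}\le\kappa$. The exponent in (8) equals
$$
\eta\langle uu^T-\Gamma(\theta),A\rangle+\eta\langle\Gamma(\theta)-\Gamma(\theta'),A\rangle-\tfrac\eta2\|A\|^2.
$$
By Lemma 6, we can choose $\eta$ so small that the first term contributes at most $\eta\|A\|^2/4$ to the left side of (8). The second term is at most $\eta\|A\|^2/8+2\eta\|\Gamma(\theta)-\Gamma(\theta')\|^2$. This proves (8).

*Ising models.* For all $\theta$ and $\Delta$ as in Lemma 5, we claim that
$$
c\|\Delta\|^2\le\operatorname{Var}_\theta\Big(\sum_{i<j}\Delta_{ij}x_ix_j\Big)\le2\Lambda^2\|\Delta\|^2. \tag{9}
$$
By Lemma 5, the centered sum equals $\mathbb E[x^TA(w)x\mid x]$. Its second moment is at most $2\,\mathbb E\|A(w)\|^2$, which gives the upper bound.

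For the lower bound, greedily partition the edges into at most $18D^2$ induced matchings. Choose the matching with the largest sum of $\Delta_{ij}^2$, and condition on all spins outside it. The matched pairs become independent, and each of the four values of a pair has probability at least $1/5$. The conditional variance contributed by a pair is thus at least $4/5$ of its value under the uniform law, hence at least $\frac45\Delta_{ij}^2$. This proves (9).

Let $\psi$ be the log-partition function. Then (9) bounds its Hessian above and below on matrices supported on the union of the three graphs. With $\Delta=\theta''-\theta'$, the left side of (8) is
$$
\psi(\theta+\Delta/2)-\psi(\theta)-\tfrac12\big(\psi(\theta'')-\psi(\theta')\big).
$$
At $\theta=\theta'$, strong convexity makes this at most $-c\|\Delta\|^2$. Moving from $\theta'$ to $\theta$ changes it by at most $C\|\Delta\|\,\|\theta-\theta'\|$. All intermediate matrices have entries bounded by $1/(500D)$, so (9) applies throughout. The arithmetic–geometric mean inequality gives (8). ∎

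### 5.2 Optimality for Every Class

**Definition 3 (Packing Complexity).** For $\mathcal F\subseteq\Theta$, let
$$
\Phi(\varepsilon,\delta)=\sup_{\mathcal S}\frac{\ln\big((|\mathcal S|-1)/\delta\big)}{\operatorname{diam}(\mathcal S)^2}.
$$
The supremum is over finite sets $\mathcal S\subseteq\mathcal F$ with at least two points and all pairwise distances greater than $2\varepsilon$. If there is no such set, then $\Phi=0$.

**Theorem 2.** For every $d$, every class $\mathcal F\subseteq\Theta$, and all $\varepsilon,\delta$ as in Section 3,
$$
\min\{k^*(\varepsilon,\delta),\,n^*(\varepsilon,\delta)\}\ge c\,\Phi(\varepsilon,\delta),
\qquad
n_{\rm sgn}(C\varepsilon,\delta)\le\lceil C\,\Phi(\varepsilon,\delta)\rceil.
$$
In particular, suppose that $\mathcal F$ is $(\varepsilon,\delta)$-learned by a $k$-bit protocol, or by a centralized learner with $k$ samples. Then the estimator (3) $(C\varepsilon,\delta)$-learns $\mathcal F$ from the signs of $O(k)$ samples. All constants depend only on $\kappa$ or $D$.

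*Proof. Lower bound.* Take $\mathcal S$ as in Definition 3, put $N=|\mathcal S|-1$, and fix $\theta'\in\mathcal S$. The events $\{\|\hat\theta-\theta\|\le\varepsilon\}$, for $\theta\in\mathcal S$, are disjoint. Hence for some $\theta\ne\theta'$, the corresponding event has probability $q\le\delta/N$ under $\theta'$. Under $\theta$ it has probability at least $2/3$.

For $q\le1/3$, the binary divergence satisfies $\mathrm{KL}(\frac23\|q)\ge\frac15\ln\frac1q$. Indeed, the difference is decreasing on $(0,1/3]$ and positive at $1/3$. Data processing and Theorem 1 give
$$
\tfrac15\ln(N/\delta)\le C_1k\operatorname{diam}(\mathcal S)^2.
$$
This proves the bound for $k^*$. For $n^*$, use (2) in place of Theorem 1.

*Upper bound.* Let $n=\lceil16\Phi/c_2\rceil$, and let $\theta\in\mathcal F$ be the true parameter. By maximality, some $\theta'\in\mathcal F_\varepsilon$ satisfies $\|\theta-\theta'\|\le2\varepsilon$. List the other points of $\mathcal F_\varepsilon$ by their distances $r_1\le r_2\le\cdots$ from $\theta'$. The first $j$ of them, together with $\theta'$, have diameter at most $2r_j$. Therefore
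$$
\ln(j/\delta)\le4\Phi r_j^2.
$$

Suppose $r_j^2\ge8C_2\varepsilon^2/c_2$. By Lemma 7 and Markov's inequality, the $j$-th point scores at least as well as $\theta'$ with probability at most
$$
e^{-nc_2r_j^2/2}\le e^{-8\Phi r_j^2}\le\delta^2/j^2.
$$
These probabilities sum to at most $\delta$. Outside these events, $\|\hat\theta-\theta\|\le(2+\sqrt{8C_2/c_2})\,\varepsilon$. ∎

The same two estimates also compare the information available under any prior.

**Theorem 3.** Let $\theta$ have any prior on $\Theta$, and let $\Pi$ be the transcript of any $k$-bit protocol. If $n\ge C_1k/c_2$, then
$$
I(\theta;\Pi)\le I(\theta;u^{(1)},\dots,u^{(n)}).
$$

*Proof.* We follow [10]. Let $\nu$ be the prior, let $\bar\Pi$ be the marginal law of the transcript, and define
$$
\Psi(r)=-\mathbb E_{\theta\sim\nu}\ln\int e^{-r\|\theta-\theta'\|^2}\,d\nu(\theta').
$$
For any $\nu'\ll\nu$, Jensen's inequality gives
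$$
\mathrm{KL}(\Pi_\theta\|\bar\Pi)\le\int\mathrm{KL}(\Pi_\theta\|\Pi_{\theta'})\,d\nu'(\theta')+\mathrm{KL}(\nu'\|\nu).
$$
Choose $d\nu'/d\nu\propto e^{-C_1k\|\theta-\theta'\|^2}$ and apply Theorem 1. Averaging over $\theta$ yields $I(\theta;\Pi)\le\Psi(C_1k)$.

Put $\ell_n(\theta)=\sum_t\ell(\theta;u^{(t)})$. Applying the variational inequality to the posterior gives
$$
I(\theta;u^{(1)},\dots,u^{(n)})\ge-\mathbb E\ln\int e^{\ell_n(\theta')-\ell_n(\theta)}\,d\nu(\theta')\ge\Psi(c_2n).
$$
The last step uses Jensen's inequality and Lemma 7. Finally, $\Psi$ is nondecreasing. ∎

**Remark 2.** Some assumption of weak dependence is necessary. Split the machines into two equal groups, with correlation $1/2$ inside each group and $\rho\in[0,1/4]$ across the groups. The eigenvectors do not depend on $\rho$, and the only eigenvalues that do are $\frac12+\frac d2(\frac12\pm\rho)$. Distinguishing $\rho$ from $0$ therefore takes $\Omega(\rho^{-2})$ samples. However, $d/2$ disjoint pairs of machines can send signs from disjoint sets of samples. Then $O(1+1/(d\rho^2))$ bits per machine suffice.

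## 6 Examples

We evaluate $\Phi$ for three classes, with $\delta=1/3$, fixed $\kappa\ge2$ and $D$, and large $d$. In each case the stated number of bits per machine is necessary for all protocols and sufficient for the sign method.

### 6.1 Unstructured Correlations

For $\mathcal F=\mathcal G_\kappa$ and $0<\varepsilon\le1/8$,
$$
k^*\asymp d^2/\varepsilon^2.
$$
Put $m=\binom d2$. The correlation matrices within distance $4\varepsilon$ of $I$ lie in $\mathcal F$. By a volume argument, they include $2^m$ points that are more than $2\varepsilon$ apart. Conversely, any such separated set of diameter $r$ has at most $(1+r/\varepsilon)^m$ points.

### 6.2 Sparse Graphical Models

Let $\mathcal F$ be $\mathcal I_D$, or the class of GGMs in $\mathcal G_\kappa$ with maximum degree at most $D$. For $0<\varepsilon\le c\sqrt d$,
$$
k^*\asymp d\ln d/\varepsilon^2.
$$
A greedy choice gives $e^{cd\ln d}$ matchings of size $\lfloor d/2\rfloor$, any two of which share at most half their edges. Giving each edge weight $C\varepsilon/\sqrt d$ proves the lower bound.

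For the upper bound, there are at most $d^{dD}$ graphs, each with at most $d(D+1)$ parameters. Apply the volume bound to each graph. In the Gaussian case, use that matrix inversion is bi-Lipschitz on $\mathcal G_\kappa$.

### 6.3 Principal Components

Let $0<\lambda\le1/2$ and $8\le s\le d$. Let $\mathcal F$ consist of the matrices
$$
I+\lambda\big(vv^T-\operatorname{diag}(vv^T)\big),
$$
where $v$ has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. For $\varepsilon=\lambda/3$,
$$
k^*\asymp s\ln(ed/s)/\lambda^2.
$$
The class has at most $(2ed/s)^s$ members and diameter at most $2\lambda$. A greedy packing gives $e^{cs\ln(ed/s)}$ vectors with $|\langle v,v'\rangle|\le3/4$. Their matrices are at squared distance at least $2\lambda^2(1-\frac1s-\frac9{16})\ge\frac58\lambda^2$.

This example shows why a multi-party inequality is needed. Take $s=d$. A two-party bound of the type in [13], applied across a cut, charges order $\lambda^2$ for each of the $dk$ bits. Fano's inequality then gives only $k\gtrsim\lambda^{-2}$, whereas the correct order is $d/\lambda^2$.

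## 7 Conclusion

We have determined, up to constants, the communication needed to learn any class of well-conditioned Gaussian models or of sparse high-temperature Ising models from vertically distributed data. The number of bits per machine matches the centralized sample complexity, and sending signs attains it. Additional samples, encoders tailored to the class, and interaction improve only the constants.

Several questions remain. Our Gaussian constant is exponential in $\kappa^2$, and the temperature threshold for Ising models is not optimized. The estimator (3) searches over a packing and need not be computationally efficient. Theorem 2 concerns identification and learning of the whole model. For an arbitrary functional with nuisance parameters, we prove only the transfer of lower bounds in Remark 1, and do not claim a matching equivalence.

## Appendix A: Proof of Lemma 5

We combine the Edwards–Sokal representation [21] with a coupling in the style of disagreement percolation [22]. Write $P=P_\theta$ and $x_T=\prod_{i\in T}x_i$. Edges are regarded as two-element sets. Put $p=1/(250D)$ and $p_e=1-\exp(-2|\theta_e|)\le p$.

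Give each edge a state $\omega_e$, open or closed. Let the joint law of $(x,\omega)$ be proportional to
$$
\prod_e\Big[(1-p_e)\mathbf 1\{e\text{ closed}\}+p_e\mathbf 1\{e\text{ open},\ x_e=\operatorname{sign}\theta_e\}\Big]. \tag{10}
$$
The marginal law of $x$ is $P$. Given $x$, the edges are independent, and each is open with probability at most $p$. Hence an edge is open with probability at most $p$ given the states of any other edges.

Given $\omega$, each vertex with no open edge has an independent uniform spin. Put each such vertex into $F$ independently with probability $1/2$, and set $w=(\omega,F,(x_i)_{i\notin F})$. This proves the first assertion.

*Localizing the derivative.* Fix an edge $e$, and let $P^\pm=P(\cdot\mid x_e=\pm1)$. Then
$$
\partial_{\theta_e}P=2P(x_e=1)P(x_e=-1)\,(P^+-P^-). \tag{11}
$$
Represent $P^\pm$ by (10), with the factor of $e$ replaced by $\mathbf 1\{x_e=\pm1\}$.

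Give each edge $f\ne e$ an independent uniform variable $\zeta_f\in[0,1]$, and call it *marked* if $\zeta_f\le p$. Starting from $U=e$, repeatedly examine the first unexamined edge $f\ne e$ that meets $U$. In each of the two models, declare $f$ open if $\zeta_f$ is below its conditional probability of being open, given the states already assigned in that model. If $f$ is marked, add its endpoints to $U$. When no such edge remains, complete each model according to its conditional law.

Let $q_e$ be the law of the final set $U$. Every edge leaving $U$ is unmarked, so it is closed in both models. Given the exploration, (10) therefore factorizes across $U$. Outside $U$, both models follow the Ising law of the induced subgraph. Inside $U$, both laws are invariant under flipping all spins. Their difference thus has Fourier coefficients only on nonempty sets of even size, each of absolute value at most $2$.

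Let $P^U$ be the Ising law obtained by deleting all edges that meet $U$. The prefactor in (11) is at most $1/2$. Averaging over the exploration gives
$$
\partial_{\theta_e}P(y)=\sum_Uq_e(U)\sum_{T\subseteq U,\ |T|\ge2}c_{e,U,T}\;y_T\,P^U(y),\qquad|c_{e,U,T}|\le1. \tag{12}
$$

*Reducing to pairs.* For $T\subseteq U$ with $|T|\ge2$, let $i,j$ be the two smallest elements of $T$. Let $\mathcal E_{U,T}$ be the event that all edges meeting $U$ are closed and $F\cap U=\{i,j\}$. Then
$$
\Pr(\mathcal E_{U,T})\ge(1-p)^{3D|U|}\,2^{-|U|}\ge4^{-|U|}.
$$
Given this event, $x$ has law $P^U$. Hence
$$
y_TP^U(y)=\mathbb E\bigg[\mathbf 1\{x=y\}\,\frac{\mathbf 1_{\mathcal E_{U,T}}\,x_{T\setminus\{i,j\}}}{\Pr(\mathcal E_{U,T})}\;x_ix_j\bigg].
$$
The fraction is a function of $w$, and it vanishes unless $i,j\in F$.

Substitute this into (12), multiply by $\Delta_e$, and sum over $e$. This proves the second assertion. It also gives $|A_{ij}(w)|\le a_{ij}$, where $a_{ii}=0$ and, for $i\ne j$,
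$$
a_{ij}=\sum_e|\Delta_e|\,M_{e,ij},\qquad M_{e,ij}=\sum_{U\ni i,j}q_e(U)\,8^{|U|}.
$$

*Bounding the envelope.* A graph of maximum degree $3D$ has at most $(9D)^{m-1}$ subtrees with $m$ vertices that contain a given vertex [23]. If the exploration from $e$ ends with $|U|=m$, then $U$ has a spanning tree consisting of $e$ and $m-2$ marked edges. Define
$$
\Lambda=\sum_{m\ge2}m^2\,8^m(9D)^{m-1}p^{m-2}.
$$
The series converges because $72Dp<1$. A union bound over these trees gives
$$
\sum_{i\ne j}M_{e,ij}\le\Lambda\ \text{ for each }e,\qquad\sum_e\sum_{j\ne i}M_{e,ij}\le\Lambda\ \text{ for each }i.
$$
In the first bound, $m^2$ accounts for the choices of $i$ and $j$. In the second, it accounts for the choices of $j$ and of $e$ within the tree.

The row sums of $a$ are therefore at most $\Lambda\max_e|\Delta_e|$, which bounds $\|a\|_{\rm op}$. Finally, Cauchy–Schwarz gives
$$
\|a\|^2\le\sum_{i\ne j}\Big(\sum_eM_{e,ij}\Big)\Big(\sum_eM_{e,ij}\Delta_e^2\Big)\le\Lambda^2\|\Delta\|^2.\qquad∎
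$$

## Appendix B: Proof of Lemma 6

Call a random vector $y$ *$L$-subgaussian* if $\mathbb Ee^{\langle a,y\rangle}\le e^{L^2\|a\|^2/2}$ for all $a$. For such a vector and an independent standard Gaussian $g'$,
$$
\mathbb Ee^{\|My\|^2}=\mathbb Ee^{\sqrt2\langle g',My\rangle}\le\mathbb Ee^{L^2\|M^Tg'\|^2}\le e^{2L^2\|M\|^2}, \tag{13}
$$
provided that $L\|M\|_{\rm op}\le1/2$.

We split off independent noise, as Barber and Kolar [24] did for linear forms. Write
$$
x=(\theta-I/\kappa)^{1/2}g+\kappa^{-1/2}z,
$$
where $g$ and $z$ are independent standard Gaussians. Put $m=\mathbb E[u\mid g]$ and $\xi=u-m$.

The map $g\mapsto m$ is smooth, odd and $\kappa$-Lipschitz. By Gaussian concentration, $m$ is $\kappa$-subgaussian. Given $g$, the coordinates of $\xi$ are independent and centered, and $\xi$ is $1$-subgaussian by Hoeffding's lemma. Since $A$ has zero diagonal,
$$
u^TAu-\mathbb E[u^TAu]=\xi^TA\xi+2\xi^TAm+\big(m^TAm-\mathbb E[m^TAm]\big).
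$$
By Hölder's inequality, it suffices to bound the exponential moment of each term, at the cost of replacing $A$ by $3A$.

For the first term, condition on $g$ and let $\xi'$ be an independent copy of $\xi$. The decoupling inequality [25, Theorem 6.1.1] gives
$$
\mathbb Ee^{\xi^TA\xi}\le\mathbb Ee^{4\xi^TA\xi'}\le\mathbb Ee^{8\|A\xi'\|^2}.
$$
For the second term, conditioning on $g$ gives $\mathbb Ee^{2\xi^TAm}\le\mathbb Ee^{2\|Am\|^2}$.

For the third term, use the Maurey–Pisier inequality [26],
$$
\mathbb Ee^{f(g)-\mathbb Ef(g)}\le\mathbb Ee^{\pi^2\|\nabla f(g)\|^2/8},
$$
with $f=m^TAm$. Here $\|\nabla f\|\le2\kappa\|Am\|$.

If $\|A\|_{\rm op}\le c$, then (13) bounds all three right sides by $e^{C\|A\|^2}$. ∎
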